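\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[hidelinks]{hyperref}

\newtheorem{thm}{Theorem}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\theoremstyle{definition}
\newtheorem{rem}[thm]{Remark}
\newtheorem{assumption}{Assumption}

\newcommand{\R}{\mathbb{R}}
\newcommand{\tp}{\mathsf{T}}
\newcommand{\jj}{\mathrm{j}}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\Pp}{\mathcal{P}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\K}{\mathcal{K}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\Y}{\mathcal{Y}}
\newcommand{\Lp}{\mathcal{L}}
\newcommand{\Htwo}{\mathcal{H}_2}
\newcommand{\Hinf}{\mathcal{H}_\infty}
\newcommand{\Jc}{J_{\mathrm{cen}}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\re}{Re}

\title{Network Width and the Price of Decentralization for\\
Damped Dynamically Decoupled Systems}
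\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We ask how much LQG performance a team of dynamically decoupled agents loses because its controllers must communicate over a given network. The agents may differ from one another and the state cost may couple them arbitrarily, while control effort is penalized agent by agent. We assume that each agent has order at most $n$, stable and uniformly damped poles, disturbances in its input channels, and a local feedback loop of bounded gain. For networks with symmetric delays, and for directed graphs with one common delay or none, we show that the worst-case ratio of the optimal decentralized cost to the centralized cost has order $w^{1-1/(2n)}$. Here $w$ is an effective width, computed from the delays and the bandwidth of the cost. Without delays, $w$ is the size of the largest antichain, so a one-way chain of any length is within a constant factor of centralized control. For delay-free graphs, we also find the exact worst-case ratio for identical agents with Kronecker-product costs, and we give a weaker bound that needs no uniform damping.
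\end{abstract}

\section{Introduction}\label{sec:intro}

In a dynamically decoupled system, the agents interact only through a shared objective and the messages that they exchange. A fleet of vehicles holding a formation is one example, and a group of batteries regulating their total power is another. Whoever builds such a system must choose its communication network, often before the objective is fully known. It is therefore useful to know which networks come close to centralized performance for every objective.

We model agent $i\in\{1,\dots,N\}$ by
\begin{subequations}\label{eq:agent}
\begin{align}
\dot x_i &= A_ix_i+B_i(u_i+d_i)+E_i\xi_i,\\
y_i &= C_ix_i+\eta_i,
\end{align}
\end{subequations}
with state $x_i$, input $u_i$, and measurement $y_i$. The input disturbances $d_i$, the remaining process noises $\xi_i$, and the sensor noises $\eta_i$ are independent standard white noises. After stacking the states and inputs of all agents, the team's cost is
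\begin{equation}\label{eq:cost}
\lim_{T\to\infty}\frac1T\,\mathbb{E}\int_0^T\bigl(x^\tp Qx+u^\tp u\bigr)\dd t,
\end{equation}
where $Q\succeq0$ has no prescribed structure. Information from agent $i$ reaches agent $j$ after a delay $\tau_{ij}\in[0,\infty]$. Let $J(\tau)$ be the optimal cost over this network, and let $\Jc$ be the optimal cost when all delays are zero. The \emph{price of decentralization} of the network is the worst-case value of $J(\tau)/\Jc$.

Kim and Lall~\cite{KimLall} and Kashyap and Lessard~\cite{KL19} found the optimal controller when the network is a directed acyclic graph with instantaneous links. Their solution gives $J(\tau)$ for one instance through $2N$ Riccati equations. It does not say how large $J(\tau)/\Jc$ can be, or which feature of the graph decides this.

\paragraph{Contributions.}
We determine the price of decentralization, up to a constant factor, for agents of order at most $n$ that are stable, uniformly damped, and have local loops of bounded gain (Assumption~\ref{ass:system}). The result covers all networks with symmetric delays and all directed graphs with a common delay, which may be zero. The price has order
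\[
w^{1-1/(2n)},
\]
where $w$ counts the agents that cannot reach one another in time to be useful at the bandwidth of the cost. The constants depend only on the order, damping, and gain bounds of the individual agents. For general asymmetric delays we obtain upper and lower bounds that need not match.

Two further results concern delay-free graphs. For identical agents with Kronecker-product costs, we give the exact worst case over all graphs of a given width. For agents that are stable but not uniformly damped, we bound the price by the width times a polylogarithmic factor, and we show that a logarithmic factor can occur.

\paragraph{Literature review.}
Partial nestedness~\cite{HoChu} and quadratic invariance under delays~\cite{RCL} explain why the present problem is convex. Explicit solutions are known for state feedback over posets~\cite{ShahParrilo}, for two-player and triangular output feedback~\cite{LessardLall,TanakaParrilo}, and for decoupled agents without delays~\cite{KimLall,KL19} or with a common processing delay~\cite{KL22}. Several of these works give formulas for the cost of decentralization of a given plant. Madjidian, Mirkin, and Rantzer~\cite{MMR} compute the cost of coordinating the average of identical agents under limited communication. Our hard instances also couple the agents through an average.

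A second line of work studies how performance scales. Shin et al.~\cite{Shin} show in discrete time that truncating the centralized gain to $\kappa$ hops causes a loss that is exponentially small in $\kappa$. They assume bounded weights, a cost that couples only neighbors, and a graph of subexponential growth. Scaling laws and latency trade-offs are known for consensus objectives under static feedback~\cite{Bamieh,Ballotta}. Worst-case cost ratios have also been used to measure the effect of limited \emph{model} information~\cite{LangbortDelvenne}. In contrast, our cost is unrelated to the network, and our lower bounds apply to all linear time-invariant (LTI) controllers. To our knowledge, matching bounds in this setting were not known even for a chain.

Section~\ref{sec:prelim} states the problem and assumptions, and Section~\ref{sec:main} presents the results. Section~\ref{sec:interp} interprets them, Section~\ref{sec:impl} describes a controller that meets the upper bound, and Section~\ref{sec:conc} concludes. The longer proofs are in the appendices.

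\section{Preliminaries}\label{sec:prelim}

\paragraph{Notation.}
We write $[N]:=\{1,\dots,N\}$ and $\jj:=\sqrt{-1}$. The matrices $A$, $B$, $C$ are block diagonal with blocks $A_i$, $B_i$, $C_i$, and $m$ is the total number of scalar inputs. For an index set $T$, the matrix $M_{TT}$ is the corresponding principal submatrix of $M$. The symbols $\|\cdot\|$, $\|\cdot\|_F$, $\|\cdot\|_2$, and $\|\cdot\|_\infty$ denote the spectral, Frobenius, $\Htwo$, and $\Hinf$ norms. We define
\[
\G(s):=C(sI-A)^{-1}B,\qquad \Pp(s):=Q^{1/2}(sI-A)^{-1}B,
\]
and abbreviate $\Pp(s)\Pp(s)^*$ to $\Pp\Pp^*(s)$. Integrals without limits are over $\R$.

For $M\succeq0$, let $\ell(M):=\log\det(I+M)$. This function is monotone, concave, and subadditive, and $\ell(ZZ^*)=\ell(Z^*Z)$. It satisfies $\ell(cM)\le c\,\ell(M)$ for $c\ge1$ and $\log(1+\tr M)\le\ell(M)\le\tr M$. If $M\preceq I$, then $\tr M\le2\ell(M)$. We use these facts without comment. Finally,
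\[
\Phi:=\frac1{2\pi}\int\ell\bigl(\Pp\Pp^*(\jj\omega)\bigr)\dd\omega .
\]

\paragraph{Problem statement.}
Throughout the paper $A$ is Hurwitz, as in~\cite{KimLall,KL19}, and the following holds.

\begin{assumption}[Information sharing]\label{ass:info}
The delays satisfy $\tau_{ii}=0$ and $\tau_{ik}\le\tau_{ij}+\tau_{jk}$. In other words, agents can relay messages.
\end{assumption}

We define $J(\tau)$ as the infimum of~\eqref{eq:cost} over stabilizing LTI controllers $u=\K y$ in which the block $\K_{ji}$ has a delay of at least $\tau_{ij}$. An infinite delay means that the block is zero. Let $\mathbb{S}_\tau$ be the set of transfer matrices in $\Hinf$ with this delay pattern. Because $\G$ is stable and block diagonal, the admissible controllers are exactly~\cite{RCL}
\begin{equation}\label{eq:youla}
u=\Y\,(y-\G u),\qquad \Y\in\mathbb{S}_\tau .
\end{equation}
We also use the \emph{full-information cost}
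\[
J^\circ(\tau):=\inf\bigl\{\|\Pp(I+\F)\|_2^2+\|\F\|_2^2 \;:\; \F\in\mathbb{S}_\tau\cap\Htwo\bigr\},
\]
which is the optimal cost when $\xi=0$ and agent $i$ observes $d_i$. The response of~\eqref{eq:youla} to $d$ alone has this form with $\F=\Y\G$. Hence $J(\tau)\ge J^\circ(\tau)$.

\begin{assumption}[System assumptions]\label{ass:system}
The instance has parameters $(n,\zeta,\gamma,\Omega)$ in the following sense.
\begin{enumerate}
\item[(a)] \emph{Order.} The minimal polynomial of each $A_i$ has degree at most $n$.
\item[(b)] \emph{Damping.} Each eigenvalue $\lambda$ of $A$ satisfies $\re\lambda\le-\zeta|\lambda|$, where $0<\zeta\le1$.
\item[(c)] \emph{Local loops.} Each agent has a stabilizing rational controller $u_i=\K_iy_i$ for which the map $(d_i,\xi_i,\eta_i)\mapsto(u_i,y_i)$ has $\Hinf$ norm at most $\gamma$. This forces $\gamma\ge1$.
\item[(d)] \emph{Bandwidth.} $\|\Pp(\jj\omega)\|\le1$ whenever $|\omega|\ge\Omega$, where $\Omega>0$.
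\end{enumerate}
\end{assumption}

Every instance has some such parameters, and the first three can be checked one agent at a time. Poles may be arbitrarily slow or fast. For example, $(s+\epsilon)^{-n}$ satisfies (a) and (b) with $\zeta=1$ for every $\epsilon>0$. When $E_i=0$, the best gain in (c) is the reciprocal of the agent's coprime-factor stability margin~\cite{GM}. Only (d) involves $Q$. It says that the centralized regulator has passed its crossover by the frequency $\Omega$.

\paragraph{Width.}
Fix a time $h>0$. An \emph{$h$-chain} is a list of agents in which $\tau_{ij}\le h$ whenever $i$ precedes $j$. An \emph{$h$-antichain} is a set of agents in which $\tau_{ij}>h$ for all distinct $i,j$. Let $\chi(h)$ be the least number of $h$-chains that partition $[N]$, and let $\alpha(h)$ be the size of the largest $h$-antichain. The \emph{effective width} is
\begin{equation}\label{eq:width}
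w:=\sup_{h>0}\ \min\bigl\{\alpha(h),\,(\Omega h)^{2n}\bigr\}\in[1,N].
\end{equation}
We call the network \emph{regular} if $\chi(2h)\le\alpha(h)$ for all $h>0$. There are two main examples.
\begin{itemize}
\item \emph{Symmetric delays.} The balls of radius $h$ around a largest $h$-antichain cover $[N]$, and each ball is a $2h$-chain in any order.
\item \emph{A directed graph with a common delay $\tau_0\ge0$}, as in~\cite{KL22}. For $i\ne j$, set $\tau_{ij}=\tau_0$ if there is a path from $i$ to $j$, and $\tau_{ij}=\infty$ otherwise. For $h<\tau_0$ we have $\alpha(h)=N$. For $h\ge\tau_0$, collapse the cycles and use Dilworth's theorem~\cite{Dilworth}: a finite poset whose largest antichain has $k$ elements can be partitioned into $k$ chains.
\end{itemize}
A \emph{delay-free graph} is the second example with $\tau_0=0$, which is the setting of~\cite{KL19}. In that case $\chi(h)=\alpha(h)=w$ for all $h$ and $\Omega$, so $w$ is the usual width of the poset. We then write $\underline{i}$ for the descendants of $i$, including $i$.

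\section{Main Results}\label{sec:main}

We begin with the known cost formulas. For $T\subseteq[N]$, let $X^T$ be the stabilizing solution of
\[
A_{TT}^\tp X+XA_{TT}+Q_{TT}-XB_{TT}B_{TT}^\tp X=0 .
\]
Let $Y_i$ be the error covariance of agent $i$'s Kalman filter and let $L_i:=Y_iC_i^\tp$. Thus $A_i-L_iC_i$ is Hurwitz and
\begin{equation}\label{eq:filter}
A_iY_i+Y_iA_i^\tp+B_iB_i^\tp+E_iE_i^\tp=L_iL_i^\tp .
\end{equation}

\begin{lem}[\cite{KimLall,KL22,ShahParrilo,ZDG}]\label{lem:known}
For a delay-free graph, $J(\tau)=\sum_iJ_i(\underline{i})$ and $J^\circ(\tau)=\sum_iJ_i^\circ(\underline{i})$, where
\[
J_i(T):=\tr(Q_{ii}Y_i)+\tr(L_i^\tp X^T_{ii}L_i),\qquad
J_i^\circ(T):=\tr(B_i^\tp X^T_{ii}B_i).
\]
Both quantities are nonincreasing in the set $T\ni i$. Moreover, $\Jc^\circ=\Phi$.
\end{lem}

Here $J_i(T)$ is the least cost caused by the noise of agent $i$ when only the agents in $T$ respond to it. The formula for $J^\circ$ is also the optimal state-feedback cost when $\xi=0$. The last claim is classical. With $X=X^{[N]}$, Kalman's return-difference identity gives
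\[
\det\bigl(I+\Pp^*\Pp(\jj\omega)\bigr)=\frac{|\det(\jj\omega I-A+BB^\tp X)|^2}{|\det(\jj\omega I-A)|^2},
\]
and integrating the logarithm factor by factor gives $\Phi=\tr A-\tr(A-BB^\tp X)$.

Our main theorem bounds the cost ratio for arbitrary delays.

\begin{thm}\label{thm:main}
Let the network satisfy Assumption~\ref{ass:info} and let $h>0$. There are positive constants $c_1=c_1(n,\zeta)$ and $c_2=c_2(n)$ such that the following hold.
\begin{enumerate}
\item[(i)] Every instance satisfying Assumption~\ref{ass:system} obeys
\[
J(\tau)\le c_1\gamma^2\Bigl(\chi(h)^{1-\frac1{2n}}+(\Omega h)^{2n-1}\Bigr)\Jc .
\]
\item[(ii)] For every $n$ and $\Omega$, there is an instance with identical agents and parameters $(n,1,\sqrt2,\Omega)$ for which
\[
J(\tau)\ge c_2\min\Bigl\{\alpha(h)^{1-\frac1{2n}},\,(\Omega h)^{2n-1}\Bigr\}\Jc>0 .
\]
\end{enumerate}
\end{thm}
\begin{proof}
See Appendix~\ref{app:main}.
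\end{proof}

For regular networks the two bounds meet.

\begin{cor}\label{cor:price}
Fix a regular network and parameters $(n,\zeta,\gamma,\Omega)$ with $\gamma\ge\sqrt2$. Then
\[
c_2\,w^{1-\frac1{2n}}\ \le\ \sup\frac{J(\tau)}{\Jc}\ \le\ c_3\,\gamma^2\,w^{1-\frac1{2n}},
\]
where $c_3=c_3(n,\zeta)$ and the supremum is over instances satisfying Assumption~\ref{ass:system} with $\Jc>0$. For a delay-free graph, this holds with no restriction on the bandwidth.
\end{cor}
\begin{proof}
For the lower bound, take the supremum over $h$ in part (ii). For the upper bound, choose $h$ with $(\Omega h)^{2n}=2w$. Then~\eqref{eq:width} forces $\alpha(h)\le w$, so $\chi(2h)\le w$. Now apply part (i) at $2h$. For a delay-free graph, $w$ does not depend on $\Omega$.
\end{proof}

For identical agents, the worst case can be computed exactly from the trade-off curve of a single agent. The parameters of Assumption~\ref{ass:system} play no role here.

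\begin{thm}\label{thm:exact}
Fix one stable agent of the form~\eqref{eq:agent} and a matrix $Q_0\succeq0$. Let $\varphi(\lambda)$ be its optimal cost for the weight $\lambda Q_0$, and suppose $\varphi\not\equiv0$. Consider $N$ copies of this agent with $Q=\Gamma\otimes Q_0$. The supremum of $J(\tau)/\Jc$ over all $N$, all nonzero $\Gamma\succeq0$, and all delay-free graphs of width at most $w\in\mathbb{N}$ equals
\begin{equation}\label{eq:exact}
\sup_{\lambda>0}\ \frac{w}{\varphi(\lambda)}\int_0^{\lambda/w}\frac{\varphi(t)}{t}\dd t .
\end{equation}
The same holds with full-information costs throughout. In that case, if $Q_0^{1/2}(sI-A_i)^{-1}B_i$ is a nonzero constant vector times $(s+1)^{-n}$, the value~\eqref{eq:exact} is exactly $2n\,w^{1-1/(2n)}$.
\end{thm}
\begin{proof}
See Appendix~\ref{app:exact}.
\end{proof}

The last result describes what remains true without uniform damping.

\begin{thm}\label{thm:undamped}
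There are absolute constants $c_4,c_5>0$ such that the following hold.
\begin{enumerate}
\item[(i)] For a delay-free graph of width $w$ and stable agents satisfying parts (a) and (c) of Assumption~\ref{ass:system},
\[
J(\tau)\le c_4\,\gamma^2n^3\,w\log^3(2nm)\,\Jc .
\]
\item[(ii)] For every large $N$, there is such an instance on a chain, with $n=2$, $\gamma=\sqrt2$, and $m=N$, for which $J(\tau)\ge c_5\log(N)\,\Jc>0$.
\end{enumerate}
\end{thm}
\begin{proof}
See Appendix~\ref{app:undamped}.
\end{proof}

\section{Interpreting the bounds}\label{sec:interp}

\paragraph{Scaling laws.}
Table~\ref{tab:laws} applies Corollary~\ref{cor:price} to familiar networks. The one-way chain and the broadcast graph both use $N-1$ links. The chain is within a constant factor of centralized control, in whatever order the agents are placed. In the worst case, the broadcast graph has the same order of price as having no links at all.

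\begin{table}[ht]
\centering
\begin{tabular}{lcc}
\hline
Network & order of $w$ & order of the price\\
\hline
One-way chain, no delay & $1$ & $1$\\
One-way broadcast, or no links & $N$ & $N^{1-1/(2n)}$\\
Two-way $d$-dimensional grid & $N^{2n/(2n+d)}$ & $N^{(2n-1)/(2n+d)}$\\
Two-way, bounded degree, diameter $O(\log N)$ & $\log^{2n}N$ & $\log^{2n-1}N$\\
\hline
\end{tabular}
\caption{Price of decentralization as $N\to\infty$ with $(n,\zeta,\gamma,\Omega)$ fixed and $\gamma\ge\sqrt2$. In the last two rows, every hop has unit delay.}
\label{tab:laws}
\end{table}

On the grid, $\alpha(h)$ has order $N/h^d$ for $1\le h\le N^{1/d}$, and balancing this against $(\Omega h)^{2n}$ gives the third row. Any graph of bounded degree has $\alpha(h)\ge\sqrt N$ when $h$ is a small multiple of $\log N$, while $\alpha(h)=1$ once $h$ exceeds the diameter. This gives the fourth row. It also shows that no bounded-degree network with unit delays does better.

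\paragraph{Role of the assumptions.}
Theorem~\ref{thm:undamped}(ii) shows that $c_1$ must depend on $\zeta$. Some dependence on $\gamma$ is also necessary. Take $\dot x_1=-x_1+u_1+d_1$ and $\dot x_2=-x_2+\xi_2$, the state cost $\lambda(x_1+x_2)^2$, and the chain $1\to2$. Nobody can oppose $\xi_2$, so $J(\tau)\ge\lambda/2$. As the sensors become accurate, however, $\Jc$ tends to $2(\sqrt{1+\lambda}-1)$. Assumption~\ref{ass:system}(c) limits this effect, in which an agent sees a disturbance clearly but cannot act on it.

\paragraph{Relationship to online learning.}
Lemma~\ref{lem:static} rests on the telescoping determinant argument for recursive least squares~\cite{LaiWei}, with agents in place of data points. For $\varphi(\lambda)=\sqrt\lambda$ and $w=1$, the upper bound in Theorem~\ref{thm:exact} is the trace inequality used in the analysis of AdaGrad~\cite{AdaGrad}. Splitting into octaves and solving a static problem in each follows real interpolation theory~\cite{BL}. The main additional work is to make this splitting causal and tolerant of delay, and to compare the static problems with $\Jc$ without losing a factor that depends on $N$.

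\section{Agent-level implementation}\label{sec:impl}

We now describe a controller that meets the bound of Theorem~\ref{thm:main}(i). Partition the agents into $\chi=\chi(h)$ many $h$-chains. Listing the inputs of each agent consecutively partitions $[m]$ into $\chi$ lists. For $a\in[m]$, let $T_a$ consist of $a$ and the inputs that follow it in its list.

\paragraph{Static gains.}
Given a real $m\times m$ matrix $M\succeq0$, define $V(M)\in\R^{m\times m}$ column by column. Column $a$ vanishes outside $T_a$, and on $T_a$ it equals the column of $(I+M_{T_aT_a})^{-1}$ indexed by $a$.

\paragraph{Filter bank.}
Set $r:=2n+2$ and let $p$ be the Taylor polynomial of degree $r-1$ of $e^s(1+s)^{2r-1}$ at $0$. Define
\[
\Lp(s):=\frac{e^{-s}p(s)}{(1+s)^{2r-1}},\qquad
\psi(s):=\Lp(s)-\Lp(2s),\qquad
\rho(\omega):=\min\{|\omega|,|\omega|^{-1}\}^r .
\]
The low-pass filter $\Lp$ contains a unit delay, yet $\Lp(s)=1+O(s^r)$ at the origin. For $k\ge0$, put $\theta_k:=2^{-k}/h$ and
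\begin{equation}\label{eq:F}
M_k:=\int\rho(\omega)\,\Pp^*\Pp(\jj\theta_k\omega)\dd\omega,\qquad
V_k:=V(M_k),\qquad
\F(s):=\sum_{k\ge0}\psi(s/\theta_k)\,(V_k-I).
\end{equation}
Each $M_k$ is real because $\rho$ is even. Every term of $\F$ has a delay of at least $h$ and passes information only forward along an $h$-chain.

\paragraph{Messages.}
Agent $i$ computes the input that its local controller from Assumption~\ref{ass:system}(c) would have applied:
\begin{equation}\label{eq:ubar}
\bar u_i:=\K_i(I-\G_{ii}\K_i)^{-1}(y_i-\G_{ii}u_i).
\end{equation}
It sends $\bar u_i$ to its successors in its $h$-chain, and the team applies $u=-\F\bar u$. Each message therefore has the dimension of the sender's input.

\section{Conclusions}\label{sec:conc}

For damped, dynamically decoupled agents of bounded order with local loops of bounded gain, one number determines the worst-case price of a regular network up to a constant factor. That number is the effective width, and without delays it is the width of the poset. Three questions remain open here. We have no matching bounds for general asymmetric delays, and we do not treat effort penalties that couple the agents. Without uniform damping, the growth of the price of a chain is determined only between $\log N$ and $\log^3N$.

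\appendix

\section{Three lemmas}\label{app:lemmas}

\begin{lem}\label{lem:static}
For any partition of $[m]$ into $\chi$ lists, the matrix $V=V(M)$ satisfies
\[
\|V-I\|_F^2+\tr(V^\tp MV)\le\min\bigl\{m,\ \chi\,\ell(M/\chi)\bigr\}.
\]
\end{lem}
\begin{proof}
Write $T=T_a$ and $T'=T_a\setminus\{a\}$. Column $a$ contributes
\[
1-\bigl[(I+M_{TT})^{-1}\bigr]_{aa}=1-\frac{\det(I+M_{T'T'})}{\det(I+M_{TT})}
\]
to the left side. This is at most $1$. Since $1-x\le-\log x$, it is also at most $\ell(M_{TT})-\ell(M_{T'T'})$. Factor $M=Z^\tp Z$ and let $Z_c$ consist of the columns of $Z$ in list $c$. The contributions from list $c$ telescope to at most $\ell(Z_cZ_c^\tp)$. By concavity, $\sum_c\ell(Z_cZ_c^\tp)\le\chi\,\ell(ZZ^\tp/\chi)$.
\end{proof}

\begin{lem}\label{lem:output}
Suppose Assumption~\ref{ass:system}(c) holds and $J^\circ(\tau)\le R\,\Phi$ with $R\ge1$. Then $J(\tau)\le9\gamma^2R\,\Jc$.
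\end{lem}
\begin{proof}
Let $(\bar x_i,\bar u_i,\bar y_i)$ be the signals of agent $i$ under its local controller, driven by the same noises as the actual agent. The signal $y_i-\G_{ii}u_i$ does not depend on the applied input, so $\bar u_i$ is given by~\eqref{eq:ubar}. For $\F\in\mathbb{S}_\tau\cap\Htwo$, the law $u=-\F\bar u$ has the form~\eqref{eq:youla}, and
\[
\begin{bmatrix}Q^{1/2}x\\u\end{bmatrix}
=\begin{bmatrix}Q^{1/2}\bar x\\0\end{bmatrix}
-\begin{bmatrix}\Pp(I+\F)\\ \F\end{bmatrix}\bar u .
\]
The $\bar u_i$ are independent, so $\bar u$ has spectral density at most $\gamma^2I$. The last term therefore has variance at most $\gamma^2(\|\Pp(I+\F)\|_2^2+\|\F\|_2^2)$. For the first term, write
\[
\dot{\bar x}_i=(A_i-L_iC_i)\bar x_i+
\begin{bmatrix}B_i&E_i&L_i\end{bmatrix}
\begin{bmatrix}\bar u_i+d_i\\ \xi_i\\ \bar y_i-\eta_i\end{bmatrix}.
\]
The driving signal has spectral density at most $(\gamma+1)^2I\preceq4\gamma^2I$. By~\eqref{eq:filter}, the controllability Gramian of this system is $Y_i$. Hence $\bar x_i$ has covariance at most $4\gamma^2Y_i$. By independence and Lemma~\ref{lem:known},
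\[
\mathbb{E}\,\bar x^\tp Q\bar x\le4\gamma^2\sum_i\tr(Q_{ii}Y_i)\le4\gamma^2\Jc .
\]
The triangle inequality and an infimum over $\F$ give $\sqrt{J(\tau)}\le2\gamma\sqrt{\Jc}+\gamma\sqrt{R\Phi}$. Finally, $\Phi=\Jc^\circ\le\Jc$.
\end{proof}

\begin{lem}\label{lem:passive}
Suppose each agent has one input, $E_i=0$, and a scalar output whose transfer function $g_i\ne0$ satisfies $\re g_i(\jj\omega)\ge0$. Use this output, multiplied by $\mu>0$, as the sensor. Then Assumption~\ref{ass:system}(c) holds with $\gamma=\sqrt2$, and $\Jc\to\Phi$ as $\mu\to\infty$.
\end{lem}
\begin{proof}
Take $\K_i=-1$, which is stabilizing because $\re g_i\ge0$ in the closed right half-plane. The squared gain in Assumption~\ref{ass:system}(c) at frequency $\omega$ is $2(1+|\mu g_i|^2)/|1+\mu g_i|^2\le2$. The state under this controller is $(sI-A_i)^{-1}B_i(d_i-\eta_i)/(1+\mu g_i)$. Its covariance dominates $Y_i$ and tends to zero by dominated convergence. So $Y_i\to0$, and $L_iL_i^\tp\to B_iB_i^\tp$ by~\eqref{eq:filter}. Now use Lemma~\ref{lem:known}.
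\end{proof}

\section{Proof of Theorem~\ref{thm:main}}\label{app:main}

In this appendix, $\lesssim$ denotes an inequality, between numbers or in the semidefinite order, up to a factor that depends only on $n$ and $\zeta$. By Lemma~\ref{lem:output}, part (i) follows from
\begin{equation}\label{eq:goal}
J^\circ(\tau)\lesssim\bigl(\chi^{1-\frac1{2n}}+(\Omega h)^{2n-1}\bigr)\Phi,
\end{equation}
which we prove in four steps.

\paragraph{Step 1: the cost of the filter bank.}
By construction,
\[
|1-\Lp(\jj\omega)|\lesssim\min\{1,|\omega|\}^r,\qquad
|\psi(\jj\omega)|\lesssim\rho(\omega),\qquad
\sum_{k\ge0}\rho(\omega/\theta_k)\le4 .
\]
The $V_k$ are bounded by Lemma~\ref{lem:static}, and $\|\psi(\cdot/\theta_k)\|_2\lesssim\theta_k^{1/2}$. So the series~\eqref{eq:F} converges in $\Htwo$ and is bounded on the imaginary axis. Thus $\F\in\mathbb{S}_\tau\cap\Htwo$. Since $\sum_k\psi(s/\theta_k)$ telescopes to $\Lp(hs)$ for $s\ne0$,
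\[
I+\F=\bigl(1-\Lp(hs)\bigr)I+\sum_{k\ge0}\psi(s/\theta_k)V_k .
\]
At each frequency, the Cauchy--Schwarz inequality gives
$\|\sum_k\psi(\jj\omega/\theta_k)U_k\|_F^2\lesssim\sum_k\rho(\omega/\theta_k)\|U_k\|_F^2$.
Apply this with $U_k=V_k-I$ and with $U_k=\Pp(\jj\omega)V_k$, integrate, and use Lemma~\ref{lem:static}:
\begin{equation}\label{eq:split}
J^\circ(\tau)\lesssim\bigl\|(1-\Lp(hs))\Pp\bigr\|_2^2+\chi\sum_{k\ge0}\theta_k\,\ell(M_k/\chi).
\end{equation}

\paragraph{Step 2: a sampling inequality.}
For $\theta>0$, let $W(\theta):=\sum_{q=1}^n\Pp\Pp^*(\jj q\theta)$. Subadditivity gives
\begin{equation}\label{eq:Wint}
\int_0^\infty\ell(W(\theta))\dd\theta\lesssim\Phi .
\end{equation}
Let $D:=\{s\ne0:|\re s|\le\zeta|s|/2\}$. We claim that
\begin{equation}\label{eq:sample}
\Pp\Pp^*(s)\lesssim\max\Bigl\{\frac{|s|}\theta,\frac\theta{|s|}\Bigr\}^{2n}W(\theta)
\qquad\text{for all } s\in D,\ \theta>0 .
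\end{equation}
If $\lambda$ is an eigenvalue of $A$ and $s\in D$, then $|s-\lambda|\ge\zeta|\lambda|-\zeta|s|/2$ and $|s-\lambda|\ge|s|-|\lambda|$. Adding $3\zeta/4$ times the second inequality to the first gives $|s-\lambda|\ge\frac\zeta7(|s|+|\lambda|)$. In particular, $\Pp$ has no poles in $D$.

Since the agents are decoupled, column $a$ of $\Pp$ has the form $\Pp_a=p_a/\pi_a$. Here $\pi_a$ is the minimal polynomial of one $A_i$, and $p_a$ is a vector polynomial with $\deg p_a<\deg\pi_a\le n$. Let $\Lambda_q$ be the Lagrange polynomials for the nodes $\jj q\theta$, $q\in[n]$. Then
\[
\Pp_a(s)=\sum_{q=1}^n\Lambda_q(s)\frac{\pi_a(\jj q\theta)}{\pi_a(s)}\,\Pp_a(\jj q\theta).
\]
We have $|\Lambda_q(s)|\lesssim\max\{1,|s|/\theta\}^{n-1}$. The bound on $|s-\lambda|$ gives $|\pi_a(\jj q\theta)/\pi_a(s)|\lesssim\max\{1,\theta/|s|\}^n$. By the Cauchy--Schwarz inequality, \eqref{eq:sample} holds with $\Pp_a$ in place of $\Pp$ on both sides. Summing over $a$ proves the claim, because $\Pp\Pp^*=\sum_a\Pp_a\Pp_a^*$.

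\paragraph{Step 3: the first term of \eqref{eq:split}.}
For $|\omega|\ge\Omega$ we have $\Pp\Pp^*(\jj\omega)\preceq I$, so $\tr\Pp\Pp^*\le2\ell(\Pp\Pp^*)$. These frequencies contribute $\lesssim\Phi$. For the same reason, $\int_\Omega^{2\Omega}\tr W(\theta)\dd\theta\lesssim\Phi$. Averaging~\eqref{eq:sample} over $\theta\in[\Omega,2\Omega]$ then gives
\[
\tr\Pp\Pp^*(\jj\omega)\lesssim\Omega^{2n-1}|\omega|^{-2n}\,\Phi\qquad\text{for }0<|\omega|\le\Omega .
\]
Since $\int\min\{1,h|\omega|\}^{2r}|\omega|^{-2n}\dd\omega\lesssim h^{2n-1}$, the first term is $\lesssim(1+(\Omega h)^{2n-1})\Phi$.

\paragraph{Step 4: the second term of \eqref{eq:split}.}
It remains to show that
\begin{equation}\label{eq:bands}
\sum_{k\ge0}\theta_k\,\ell(M_k/\chi)\lesssim\chi^{-\frac1{2n}}\Phi .
\end{equation}
The matrix $M_k$ averages $\Pp^*\Pp$, whereas~\eqref{eq:sample} controls $\Pp\Pp^*$. We pass between them using Taylor coefficients.

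Let $b:=1+\zeta/8$. For $\sigma\in\{\pm1\}$ and $\nu\in\mathbb{Z}$, the closed disc
$\{b^\nu(\sigma\jj+\zeta z/4):|z|\le1\}$ lies in $D$. Expand
\[
\Pp\bigl(\theta_kb^\nu(\sigma\jj+\zeta z/4)\bigr)=\sum_{l\ge0}Z_{k\sigma\nu l}\,z^l .
\]
The points $\jj\omega$ with $b^\nu\le\sigma\omega\le b^{\nu+1}$ correspond to values $|z|\le1/2$. For these $\omega$, the Cauchy--Schwarz inequality gives
$\Pp^*\Pp(\jj\theta_k\omega)\preceq2\sum_l2^{-l}Z_{k\sigma\nu l}^*Z_{k\sigma\nu l}$.
The integral of $\rho$ over this interval is $\lesssim b^{-(r-1)|\nu|}$. Since $r-1=2n+1$,
\begin{equation}\label{eq:Mk}
M_k\lesssim\sum_{\sigma,\nu,l}b^{-(2n+1)|\nu|}\,2^{-l}\,Z_{k\sigma\nu l}^*Z_{k\sigma\nu l}.
\end{equation}

Fix $(\sigma,\nu,l)$, write $Z_k$ for $Z_{k\sigma\nu l}$, and set
\[
t:=\bigl(\chi\,b^{|\nu|}2^l\bigr)^{1/(2n)}\ge1,\qquad
\epsilon:=\chi^{-1}b^{-(2n+1)|\nu|}2^{-l}=\bigl(t\,b^{|\nu|}\bigr)^{-2n}.
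\]
By Parseval's identity, $Z_kZ_k^*$ is at most the average of $\Pp\Pp^*$ over the circle $|z|=1$. Let $\theta\in[t\theta_k,2t\theta_k]$. The corresponding points $s$ satisfy $\max\{|s|/\theta,\theta/|s|\}\le3t\,b^{|\nu|}$, so~\eqref{eq:sample} gives $\epsilon Z_kZ_k^*\lesssim W(\theta)$. Averaging over $\theta$,
\[
\theta_k\,\ell(\epsilon Z_k^*Z_k)=\theta_k\,\ell(\epsilon Z_kZ_k^*)
\lesssim\frac1t\int_{t\theta_k}^{2t\theta_k}\ell(W(\theta))\dd\theta .
\]
The intervals for different $k$ do not overlap. By~\eqref{eq:Wint}, the sum over $k$ is therefore $\lesssim\Phi/t$. Applying subadditivity to~\eqref{eq:Mk}, we obtain
\[
\sum_{k\ge0}\theta_k\,\ell(M_k/\chi)\lesssim\Phi\sum_{\sigma,\nu,l}\bigl(\chi\,b^{|\nu|}2^l\bigr)^{-\frac1{2n}}\lesssim\chi^{-\frac1{2n}}\Phi .
\]
This proves~\eqref{eq:bands}, hence~\eqref{eq:goal} and part (i).

\paragraph{Proof of part (ii).}
Let $S$ be an $h$-antichain of size $\alpha=\alpha(h)$ and set $\theta:=\Omega\alpha^{-1/(2n)}$. Each agent is a cascade of $n$ lags $1/(s+\theta)$, with $E_i=0$. Its sensor reads the output of the first lag with gain $\mu$. Let $o_i$ be the output of the last lag, and take
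\[
x^\tp Qx=\theta^{2n}\Bigl(\sum_{i\in S}o_i\Bigr)^2 .
\]
Then $\Pp\Pp^*(\jj\omega)\le(\Omega/\omega)^{2n}$. So Assumption~\ref{ass:system}(d) holds and $0<\Phi\lesssim\Omega$. By Lemma~\ref{lem:passive}, the instance has parameters $(n,1,\sqrt2,\Omega)$, and $\Jc\le2\Phi$ for large $\mu$.

Let $t_0:=\min\{h,1/\theta\}$ and let $g(t):=e^{-\theta t}t^{n-1}/(n-1)!$ be the impulse response of the cascade. Take any $\F\in\mathbb{S}_\tau\cap\Htwo$ and $i\in S$, and let $f$ be the impulse response of $\F_{ii}$. No other agent of $S$ can respond to an impulse in $d_i$ before time $t_0$. So column $i$ costs at least
\[
\int_0^{t_0}\bigl(\theta^{2n}(g+g*f)^2+f^2\bigr)\dd t .
\]
We show that this is $\gtrsim\theta^{2n}t_0^{2n-1}$. If $\int_0^{t_0}f^2\ge1/(4e^2t_0)$, the claim follows from $\theta t_0\le1$. Otherwise $\int_0^{t_0}|f|\le1/(2e)$. Since $0\le g(t-t')\le e\,g(t)$ for $0\le t'\le t\le t_0$, we get $g+g*f\ge g/2$ on $[0,t_0]$, and the claim follows again. Summing over $i\in S$,
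\[
J(\tau)\ge J^\circ(\tau)\gtrsim\alpha\theta^{2n}t_0^{2n-1}=\Omega\,(\Omega t_0)^{2n-1}\gtrsim(\Omega t_0)^{2n-1}\Jc .
\]
Finally, $\Omega t_0=\min\{\Omega h,\alpha^{1/(2n)}\}$. \qed

\section{Proof of Theorem~\ref{thm:exact}}\label{app:exact}

The argument is the same for $J$ and $J^\circ$. The function $\varphi$ is an infimum of nondecreasing affine functions, so it is concave and nondecreasing. Zero control shows that $\varphi(\lambda)=O(\lambda)$. Thus $\varphi(\lambda)/\lambda$ is positive, bounded, and nonincreasing, and
\[
H(\lambda):=\int_0^\lambda\frac{\varphi(t)}t\dd t
\]
is concave and continuously differentiable on $[0,\infty)$.

Let $\Gamma_{TT}=\sum_k\lambda_ko_ko_k^\tp$ be an orthonormal eigendecomposition. Then $X^T=\sum_ko_ko_k^\tp\otimes X(\lambda_k)$, where $X(\lambda)$ solves the single-agent Riccati equation with weight $\lambda Q_0$. Factor $\Gamma=Z^\tp Z$ with columns $z_i$, and put $G_T:=\sum_{j\in T}z_jz_j^\tp$. Lemma~\ref{lem:known} gives
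\begin{equation}\label{eq:phi}
J_i(T)=\bigl[\varphi(\Gamma_{TT})\bigr]_{ii}=z_i^\tp H'(G_T)z_i,\qquad \Jc=\tr\varphi(\Gamma).
\end{equation}
For a concave differentiable $H$, the map $G\mapsto\tr H(G)$ is concave and satisfies Klein's inequality~\cite{Carlen},
\[
\tr H(\tilde G)\le\tr H(G)+\tr\bigl[(\tilde G-G)H'(G)\bigr].
\]
Therefore $J_i(T)\le\tr H(G_T)-\tr H(G_{T\setminus\{i\}})$.

Partition the agents into chains $S_1,\dots,S_w$, some of which may be empty. Replace $\underline{i}$ by the set consisting of $i$ and its successors in its own chain, which can only increase $J_i$. Telescoping along each chain and using concavity,
\[
J(\tau)\le\sum_{c=1}^w\tr H(G_{S_c})\le w\tr H(\Gamma/w).
\]
Comparing with $\tr\varphi(\Gamma)$ one eigenvalue at a time shows that~\eqref{eq:exact} is an upper bound.

Conversely, take $w$ disjoint chains of $k$ agents each, and let every entry of $\Gamma$ equal $\delta:=\lambda/(wk)$. By~\eqref{eq:phi}, $\Jc=\varphi(\lambda)$ and $J(\tau)=w\sum_{j=1}^k\varphi(j\delta)/j$. This is a Riemann sum that tends to $wH(\lambda/w)$ as $k\to\infty$.

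For the last claim, rescale $\lambda$ so that the constant vector has unit norm. Lemma~\ref{lem:known} and the substitution $\omega=\lambda^{1/(2n)}x$ give
\[
\lambda^{-\frac1{2n}}\varphi(\lambda)=\frac1{2\pi}\int\log\bigl(1+(\lambda^{-1/n}+x^2)^{-n}\bigr)\dd x .
\]
This increases to a finite limit as $\lambda\to\infty$. So $\varphi(t\lambda)/\varphi(\lambda)\le t^{1/(2n)}$ for $t\le1$, with equality in the limit. By dominated convergence, \eqref{eq:exact} equals $w\int_0^{1/w}t^{1/(2n)-1}\dd t=2n\,w^{1-1/(2n)}$. \qed

\section{Proof of Theorem~\ref{thm:undamped}}\label{app:undamped}

In this appendix, $\lesssim$ hides only absolute constants. For part (i) we may assume $\Phi>0$, since otherwise $\Pp=0$ and Lemma~\ref{lem:output} applies with $R=1$.

\paragraph{Two estimates for rational functions.}
Let $f$ be a strictly proper vector function with a scalar denominator of degree at most $n$, whose roots $\lambda_k$ satisfy $\re\lambda_k\le-\theta<0$. Let $\check f$ be its impulse response. Then
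\begin{equation}\label{eq:rational}
\|f\|_\infty^2\le\frac{2n}\theta\|f\|_2^2,\qquad
\int_0^\infty e^{\theta t}\|\check f(t)\|^2\dd t\le9^n\|f\|_2^2 .
\end{equation}
To see this, expand $f$ in the orthonormal Takenaka--Malmquist functions
\[
\frac{\sqrt{2|\re\lambda_k|}}{s-\lambda_k}\prod_{l<k}\frac{s+\bar\lambda_l}{s-\lambda_l}.
\]
On the imaginary axis, each has squared modulus at most $2/\theta$. On the line $\re s=-\theta/2$, each factor in the product has modulus at most $3$, so the $k$th function has squared norm at most $2\cdot9^{k-1}$ there. Both bounds now follow from the Cauchy--Schwarz inequality and Plancherel's theorem.

\paragraph{Filters adapted to the agents.}
Write $\Pp_a=p_a/\pi_a$ as in Appendix~\ref{app:main}. Set $K:=\lceil\log_2(4nm^2)\rceil$ and, for $0\le k\le K$, define
\[
\theta_k:=2^k\Phi/m,\qquad
\mathcal{B}_k(s):=\diag\Bigl(\frac{\pi_a(s)}{\pi_a(s+\theta_k)}\Bigr)_{a\in[m]} .
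\]
Each diagonal entry is a product of at most $n$ factors $1-\theta_k/(s+\theta_k-\lambda)$ with $\re\lambda<0$. These factors have modulus at most one on the imaginary axis, and each is within $\sqrt{\theta_k/2}$ of $1$ in $\Htwo$. So each diagonal entry of $I-\mathcal{B}_k$ has $\Htwo$ norm at most $n\sqrt{\theta_k/2}$. Moreover, \eqref{eq:rational} applies to each column of $\Pp\mathcal{B}_k$ with $\theta=\theta_k$.

Let $f$ be a nonzero column of $\Pp\mathcal{B}_K$ and let $\mu:=\|f\|_\infty^2$. By concavity of the logarithm and~\eqref{eq:rational},
\[
\Phi\ge\frac1{2\pi}\int\log\bigl(1+\|f(\jj\omega)\|^2\bigr)\dd\omega
\ge\frac{\log(1+\mu)}\mu\|f\|_2^2\ge\frac{\theta_K}{2n}\log(1+\mu).
\]
Since $\theta_K\ge4nm\Phi$, we get $\mu\le1/m$. Hence $\|\Pp\mathcal{B}_K\|_F\le1$ at every frequency, which gives $\|\Pp\mathcal{B}_K\|_F^2\le2\ell(\Pp\Pp^*)$. Also, $|\pi_a(\jj\omega+\theta_K)|\le2^{nK}|\pi_a(\jj\omega+\theta_k)|$. Therefore
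\begin{equation}\label{eq:energy}
\|\Pp\mathcal{B}_K\|_2^2\le2\Phi,\qquad
\|\Pp\mathcal{B}_k\|_2^2\le2\cdot4^{nK}\Phi .
\end{equation}

\paragraph{The static problems.}
For $1\le k\le K$, let $\Psi_k:=\mathcal{B}_{k-1}-\mathcal{B}_k$ and let $R_k(t)$ be the impulse response of $\Pp\Psi_k$. Define
\[
M_k:=\frac1{\theta_k}\int_0^\infty R_k^\tp R_k\dd t,\qquad
\beta:=2\log\bigl(8\cdot9^n4^{nK}\bigr),\qquad t_k:=\beta/\theta_k .
\]
Note that $8\le\beta\lesssim nK$. Split $\Pp\Psi_k=\mathcal{U}+\mathcal{V}$, where $\mathcal{U}$ and $\mathcal{V}$ are the transforms of the parts of $R_k$ before and after time $t_k$. By~\eqref{eq:rational} and~\eqref{eq:energy},
\[
\|\mathcal{V}\|_2^2\le8\cdot9^n4^{nK}e^{-\theta_{k-1}t_k}\Phi=\Phi .
\]
For every real $x$, Parseval's identity for Fourier series on $[0,t_k]$ gives
\[
\frac1{\theta_k}\int_0^{t_k}R_k^\tp R_k\dd t
=\frac1\beta\sum_{l\in\mathbb{Z}}\mathcal{U}^*\mathcal{U}\bigl(\jj(x+2\pi l/t_k)\bigr).
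\]
Apply $\ell$, use subadditivity, and average over $x\in[0,2\pi/t_k]$. On the imaginary axis, $\|\Psi_k\|\le2$, so $\mathcal{U}\mathcal{U}^*\preceq8\Pp\Pp^*+2\mathcal{V}\mathcal{V}^*$. It follows that
\begin{equation}\label{eq:scale}
\theta_k\,\ell(M_k)\le\frac\beta{2\pi}\int\ell\bigl(\mathcal{U}\mathcal{U}^*(\jj\omega)/\beta\bigr)\dd\omega+\|\mathcal{V}\|_2^2\le(2\beta+1)\Phi .
\end{equation}

\paragraph{Proof of part (i).}
Partition the graph into $w$ chains, form $V_k:=V(M_k)$ as in Section~\ref{sec:impl}, and set
\[
\F:=\mathcal{B}_0-I+\sum_{k=1}^K\Psi_k(V_k-I),
\qquad\text{so that}\qquad
I+\F=\mathcal{B}_K+\sum_{k=1}^K\Psi_kV_k .
\]
The filters are diagonal, so $\F\in\mathbb{S}_\tau\cap\Htwo$. Each diagonal entry of $\Psi_k$ has squared $\Htwo$ norm at most $2n^2\theta_k$, and $\|\mathcal{B}_0-I\|_2^2\le n^2\Phi/2$. Apply the Cauchy--Schwarz inequality to these two sums of $K+1$ terms, and then use Lemma~\ref{lem:static}, \eqref{eq:energy}, and~\eqref{eq:scale}:
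\[
J^\circ(\tau)\le(K+1)\Bigl(\tfrac12n^2\Phi+2\Phi+2n^2w\sum_{k=1}^K\theta_k\,\ell(M_k)\Bigr)\lesssim n^3K^3w\,\Phi .
\]
Since $K\lesssim\log(2nm)$, Lemma~\ref{lem:output} completes the proof.

\paragraph{Proof of part (ii).}
Take single-input agents with $E_i=0$ and
\[
g_i(s):=\frac{s}{s^2+2s/N+\omega_i^2},\qquad \omega_i:=1+\frac iN,\qquad
\Pp:=N^{-1/2}\begin{bmatrix}g_1&\cdots&g_N\end{bmatrix}.
\]
That is, the state cost is $1/N$ times the squared sum of the outputs. Each $g_i$ is positive real, so Lemma~\ref{lem:passive} supplies sensors with $\gamma=\sqrt2$ and $\Jc\le2\Phi$. For $\omega>0$,
\[
|g_i(\jj\omega)|^{-2}=(\omega-\omega_i)^2(1+\omega_i/\omega)^2+4/N^2 .
\]
Hence $\Pp\Pp^*\lesssim N$ at all frequencies, and $\Pp\Pp^*\le4/\omega^2$ for $|\omega|\ge4$. So $\Phi\lesssim\log N$.

Place the agents on the chain in uniformly random order. Let $\Phi_T$ denote $\Phi$ computed from the columns in $T$, so that $\sum_{i\in T}J_i^\circ(T)=\Phi_T$ by Lemma~\ref{lem:known}. Consider the agent with $k$ descendants. Its descendant set $T$ is a uniformly random $k$-subset, and the agent is uniformly distributed within $T$. Its expected contribution to $J^\circ(\tau)$ is therefore $\mathbb{E}\,\Phi_T/k$.

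For $\omega\in[1,2]$, at least $N/k$ indices satisfy $|\omega-\omega_i|\le2/k$, and each of them has $|g_i(\jj\omega)|^2\ge k^2/40$. The set $T$ misses all of them with probability at most $(1-1/k)^k\le1/e$. Thus, for large $N$,
\[
\mathbb{E}\,J^\circ(\tau)\gtrsim\sum_{N^{3/4}\le k\le N}\frac1k\log\Bigl(1+\frac{k^2}{40N}\Bigr)\gtrsim\log^2N .
\]
Some ordering does at least as badly as the average, and for it $J(\tau)\ge J^\circ(\tau)\gtrsim\log(N)\,\Jc$. \qed

\end{document}
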